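# Error Bounds for Regularized Noisy Linear Inverse Problems via a Planar Area Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a structured signal $\mathbf x_0$ is estimated from noisy Gaussian measurements $\mathbf y=\mathbf A\mathbf x_0+\mathbf z$ by the square-root lasso with a convex regularizer $f$. Thrampoulidis, Oymak and Hassibi bounded the error of this estimator, for arbitrary noise, in terms of the Gaussian squared distance $\delta(\lambda\partial f(\mathbf x_0))$. Their proof rests on Gordon's comparison theorem. We give a short, self-contained proof that uses no comparison theorem. We add the measurements one at a time and show that each lowers the square of a certain width by one. This step follows from computing the area of a planar convex set in two ways. The error bound is recovered in full, and its failure probability improves from $5e^{-t^2/32}$ to $3e^{-t^2/6}$.

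## I. Introduction

### A. Motivation

A signal $\mathbf x_0\in\mathbb R^n$ is observed through $\mathbf y=\mathbf A\mathbf x_0+\mathbf z\in\mathbb R^m$. Its structure is encoded by a convex function $f:\mathbb R^n\to\mathbb R$, such as the $\ell_1$-norm for sparsity. The square-root lasso [2] estimates $\mathbf x_0$ by solving

$$\min_{\mathbf x}\ \|\mathbf y-\mathbf A\mathbf x\|_2+\frac{\lambda}{\sqrt m}f(\mathbf x).\tag{1}$$

For Gaussian $\mathbf A$, Thrampoulidis, Oymak and Hassibi [1] proved an explicit error bound for (1), valid for every $f$, every noise vector and every dimension. The bound takes effect once $m$ exceeds, roughly, a single parameter $\delta(\lambda\partial f(\mathbf x_0))$. No multiplicative constant is lost in this threshold, and this is what makes the result hard to reach by covering or chaining arguments. The tool normally used to avoid such a loss is Gordon's comparison theorem for Gaussian min-max problems [3].

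### B. Contribution

We prove the theorem of [1] from plane geometry. Two independent Gaussian vectors map the candidate error directions into the plane, where they generate a convex set with a rotation-invariant law. The support function of this set measures a width before a new measurement is made. Its radial function bounds the width afterwards. Both functions determine the area of the set, and equating the two expressions shows that the squared width drops by one.

Applying this step $m-1$ times leaves only the tail of the distance from one Gaussian vector to a fixed set. The two classical facts we need, the area formula and a concentration inequality, are proved in a few lines each in Section II.

### C. Related work

The proofs we know of for sharp bounds of this kind, with a general convex regularizer, all pass through Gordon's theorem. These include the non-asymptotic bounds of [1], [5] and the precise analyses of [4], [6], [7]. From [1] we keep the standard opening move, which compares the cost of the estimate with that of $\mathbf x_0$ and applies the subgradient inequality.

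The idea closest to our main step comes from conic integral geometry. Cutting a convex cone by a random hyperplane shifts its intrinsic volumes by one index. Amelunxen, Lotz, McCoy and Tropp [8] used the kinematic formula behind this fact to locate the noiseless recovery threshold. Our Lemma 4.2 is an elementary inequality in the same spirit, which also covers noise, a penalty and non-convex sets of directions.

Taking the mean area of a Gaussian image of a set goes back to the Gaussian representation of intrinsic volumes [10]. The area formula is classical [9, Ch. 1], and the proof of Lemma 2.2 is due to Maurey and Pisier [11]. We have not found the row-by-row argument of Section IV in the literature.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max(x,0)$. A standard Gaussian vector has i.i.d. $\mathcal N(0,1)$ entries.

### A. Convex geometry

*1) Subdifferential.* The set $\partial f(\mathbf x_0)$ consists of the vectors $\mathbf s$ with $f(\mathbf x_0+\mathbf w)\ge f(\mathbf x_0)+\mathbf s^T\mathbf w$ for all $\mathbf w$. It is nonempty, compact and convex [12]. For $\lambda\ge0$, put

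$$\sigma(\mathbf w)=\max_{\mathbf s\in\lambda\partial f(\mathbf x_0)}\mathbf s^T\mathbf w .$$

Then $\sigma(\mathbf w)\le\lambda\big(f(\mathbf x_0+\mathbf w)-f(\mathbf x_0)\big)$.

*2) Gaussian squared distance.* For a standard Gaussian $\mathbf h\in\mathbb R^n$, let

$$\delta=\delta(\lambda\partial f(\mathbf x_0))=\mathbb E\big[\operatorname{dist}^2(\mathbf h,\lambda\partial f(\mathbf x_0))\big].$$

The distance to a convex set is a convex, 1-Lipschitz function. The mean of the distance above is at most $\sqrt\delta$.

### B. The area formula and a concentration result

Let $Q\subset\mathbb R^2$ be compact and convex with $0\in Q$, and let $\mathbf e_\theta=(\cos\theta,\sin\theta)$. The *radial function* and the *support function* of $Q$ are

$$\rho(\theta)=\max\{r\ge0: r\mathbf e_\theta\in Q\},\qquad \phi(\theta)=\max_{\mathbf q\in Q}\mathbf q^T\mathbf e_\theta .$$

The function $\phi$ is Lipschitz, so $\phi'$ exists almost everywhere.

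**Lemma 2.1 (Area formula).**

$$\int_0^{2\pi}\rho^2\,d\theta=2\operatorname{area}(Q)=\int_0^{2\pi}\big(\phi^2-\phi'^2\big)\,d\theta.\tag{2}$$

*Proof.* The first equality is integration in polar coordinates. For the second, suppose first that $\phi$ is smooth and $\phi+\phi''>0$. The boundary of $Q$ is then the curve $\gamma=\phi\,\mathbf e_\theta+\phi'\mathbf e_\theta'$, with $\gamma'=(\phi+\phi'')\mathbf e'_\theta$. Hence $2\operatorname{area}(Q)=\int\det(\gamma,\gamma')=\int\phi(\phi+\phi'')$, and we integrate by parts.

In general, mollify $\phi$ and add $\varepsilon>0$. This averages rotated copies of $Q$ and adds a small disc, so the smooth case applies. In the limit, the support functions converge uniformly, hence so do the areas, and the derivatives converge in $L^2$. ∎

Next, let $\mathbf h,\mathbf g\in\mathbb R^n$ be independent standard Gaussian vectors and put

$$\mathbf h_\theta=\mathbf h\cos\theta+\mathbf g\sin\theta,\qquad \mathbf g_\theta=-\mathbf h\sin\theta+\mathbf g\cos\theta .$$

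The pair $(\mathbf h_\theta,\mathbf g_\theta)$ has the same law as $(\mathbf h,\mathbf g)$. A convex, 1-Lipschitz function $F:\mathbb R^n\to\mathbb R$ is differentiable almost everywhere. So for each $\theta$, almost surely,

$$\tfrac{d}{d\theta}F(\mathbf h_\theta)=\nabla F(\mathbf h_\theta)^T\mathbf g_\theta,\quad\text{which given }\mathbf h_\theta\text{ is }\mathcal N\big(0,\|\nabla F(\mathbf h_\theta)\|^2\big).\tag{3}$$

**Lemma 2.2 (Maurey–Pisier).** For such an $F$ and $\eta>0$, we have $\mathbb E\,e^{\eta(F(\mathbf g)-\mathbb EF(\mathbf g))}\le e^{\pi^2\eta^2/8}$.

*Proof.* Write $F(\mathbf g)-F(\mathbf h)=\int_0^{\pi/2}\frac d{d\theta}F(\mathbf h_\theta)\,d\theta$. By Jensen's inequality, first in $\mathbf h$ and then in $\theta$, the left side is at most

$$\mathbb E\,e^{\eta(F(\mathbf g)-F(\mathbf h))}\le\frac2\pi\int_0^{\pi/2}\mathbb E\exp\Big(\frac{\pi\eta}2\,\frac d{d\theta}F(\mathbf h_\theta)\Big)d\theta.$$

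Now use (3) and $\|\nabla F\|\le1$. ∎

## III. Result

**Theorem 3.1.** Let $m\ge2$ and $\lambda\ge0$, fix $\mathbf x_0\in\mathbb R^n$ and $\mathbf z\in\mathbb R^m$, and let $\mathbf A\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,\frac1m)$ entries. Let $0<t\le\sqrt{m-1}-\sqrt\delta$. With probability at least $1-3e^{-t^2/6}$, every minimizer $\hat{\mathbf x}$ of (1) satisfies

$$\|\hat{\mathbf x}-\mathbf x_0\|\le2\|\mathbf z\|\,\frac{\sqrt\delta+t}{\sqrt{m-1}-\sqrt\delta-t}.\tag{4}$$

Since $3e^{-t^2/6}\le5e^{-t^2/32}$, this contains Theorem 3.1 of [1]. At the largest allowed $t$ the denominator vanishes, and the bound is read as $+\infty$. Random noise independent of $\mathbf A$ is covered by conditioning.

### A. Interpretation

The proof explains the form of (4). An error larger than $\sqrt m\|\mathbf z\|/\beta$ forces a certain width to be at least $\beta$. Before any measurement is used, this width is at most about $\beta+\sqrt\delta$. Each of the $m-1$ measurements orthogonal to the noise lowers its square by one. Such an error is therefore unlikely when

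$$(\beta+\sqrt\delta)^2-(m-1)<\beta^2 .$$

Solving for $\beta$, with $\sqrt\delta+t$ in place of $\sqrt\delta$, leads to (4).

### B. Application to sparse estimation

If $\mathbf x_0$ is $k$-sparse, $f=\|\cdot\|_1$ and $\lambda\ge\sqrt{2\log(n/k)}$, then $\delta\le(\lambda^2+3)k$ by [4]. This estimate, and the corresponding ones for low-rank and block-sparse signals, can be inserted in (4) as in [1].

### C. Comparison to related work

The proof in [1] imports a modified form of Gordon's theorem and a minimax identity, both from [4]. It then controls three deviation events, analyzes a scalar optimization problem, and finishes with an inequality for the Gamma function. The later steps can be shortened by rescaling the error to a sphere, but that still leaves the comparison theorem to do the main work. Here Lemma 2.1 does that work. There is no auxiliary min-max problem, and concentration is applied once.

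## IV. Proof of Theorem 3.1

Put $D=\sqrt\delta+t$. We may assume $D<\sqrt{m-1}$, and also $t\ge2$, since otherwise $3e^{-t^2/6}>1$. Define

$$\beta=\frac{m-1-D^2}{2D}>0,\qquad\text{so that}\qquad\beta^2+m-1=(\beta+D)^2.\tag{5}$$

Since $\sqrt m\le\sqrt{m-1}+D$, the right side of (4) is at least $\sqrt m\|\mathbf z\|/\beta$.

Multiplying $\mathbf A$ and $\mathbf z$ on the left by a fixed orthogonal matrix changes neither the cost in (1) nor the law of $\mathbf A$. So we may take $\mathbf z=\|\mathbf z\|\mathbf e$, where $\mathbf e$ is the last coordinate vector of $\mathbb R^m$. Let $\mathbf G=\sqrt m\mathbf A$.

Suppose that $\mathbf w=\hat{\mathbf x}-\mathbf x_0$ violates (4). Put $\mathbf v=\mathbf w/\|\mathbf w\|$ and $b=\sqrt m\|\mathbf z\|/\|\mathbf w\|$, so that $b<\beta$. The cost of $\hat{\mathbf x}$ is at most that of $\mathbf x_0$, so

$$\|\mathbf A\mathbf w-\mathbf z\|+\sigma(\mathbf w)/\sqrt m\le\|\mathbf z\|.$$

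Multiplying by $\sqrt m/\|\mathbf w\|$ gives $\|\mathbf G\mathbf v-b\mathbf e\|\le b-\sigma(\mathbf v)$. By the triangle inequality,

$$\|\mathbf G\mathbf v-\beta\mathbf e\|\le\beta-\sigma(\mathbf v).\tag{6}$$

The theorem thus reduces to the following lemma.

**Lemma 4.1.** The probability $p$ that some unit vector $\mathbf v$ satisfies (6) is at most $3e^{-t^2/6}$.

### A. Proof of Lemma 4.1

Call the rows of $\mathbf G$, in order, $\mathbf g_1,\dots,\mathbf g_{m-1},\mathbf h$. For $0\le k\le m-1$, define the compact set

$$T_k=\Big\{(\mathbf v,r):\ \|\mathbf v\|=1,\ r\ge0,\ \Big(r^2+\sum_{i\le k}(\mathbf g_i^T\mathbf v)^2\Big)^{1/2}\le\beta-\sigma(\mathbf v)\Big\}$$

and its width

$$X_k=\max_{(\mathbf v,r)\in T_k}(\mathbf h^T\mathbf v+r)_+ ,$$

with $X_k=0$ if $T_k$ is empty. Here $r$ is the room left in (6) after $k$ rows. The sets $T_k$ decrease with $k$, so the $X_k$ do too.

The first and last widths are easy to bound. Let $\mathbf s$ be the point of $\lambda\partial f(\mathbf x_0)$ nearest to $\mathbf h$, and let $d=\|\mathbf h-\mathbf s\|$. On $T_0$ we have $\mathbf h^T\mathbf v+r\le\beta+(\mathbf h-\mathbf s)^T\mathbf v\le\beta+d$. If a unit vector $\mathbf v$ satisfies (6), then $(\mathbf v,|\beta-\mathbf h^T\mathbf v|)\in T_{m-1}$. Hence

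$$X_0\le\beta+d,\qquad p\le\mathbb P(X_{m-1}\ge\beta).\tag{7}$$

For real $c$, define the nondecreasing function $\psi_c(x)=(x^2-c)_+\mathbf 1\{x>0\}$. Lemma 4.2 below states that

$$\mathbb E\,\psi_c(X_k)\le\mathbb E\,\psi_{c+1}(X_{k-1}).\tag{8}$$

Put $\eta=t/4$ and $a=\beta+D-1/\eta$, which is positive because $D\ge t\ge 2$. Take $c=a^2-(m-1)$. By (5), $\psi_c(\beta)=(\beta+D)^2-a^2>0$. Markov's inequality, $m-1$ applications of (8), and (7) give

$$p\le\frac{\mathbb E\,\psi_c(X_{m-1})}{\psi_c(\beta)}\le\frac{\mathbb E\,\psi_{a^2}(X_0)}{\psi_c(\beta)}\le\mathbb E\,\frac{\big((\beta+d)^2-a^2\big)_+}{(\beta+D)^2-a^2}.\tag{9}$$

Let $q=1+\eta(d-D)$, so that $\beta+d=a+q/\eta$. The last ratio in (9) vanishes if $q\le0$. If $q>0$, it equals

$$\frac{2a\eta\,q+q^2}{2a\eta+1}\le\max(q,q^2)\le e^q .$$

Lemma 2.2, together with $\mathbb E\,d\le\sqrt\delta=D-t$, now yields

$$p\le\mathbb E\,e^q\le\exp\Big(1-\eta t+\frac{\pi^2\eta^2}8\Big)\le3e^{-t^2/6}.$$

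It remains to prove (8).

**Lemma 4.2 (One measurement).** Inequality (8) holds for all real $c$ and all $1\le k\le m-1$.

*Proof.* Condition on $\mathbf g_1,\dots,\mathbf g_{k-1}$, which fixes $T_{k-1}$. Write $\mathbf g=\mathbf g_k$ and $R=\sqrt{c_+}$. Let $Q\subset\mathbb R^2$ be the convex hull of

- the closed disc of radius $R$ about the origin, and
- the closed discs of radius $r$ about $(\mathbf h^T\mathbf v,\mathbf g^T\mathbf v)$, for $(\mathbf v,r)\in T_{k-1}$.

The set $Q$ is compact, and its radius is at most a constant plus $\|\mathbf h\|+\|\mathbf g\|$. All the expectations below are therefore finite. We evaluate the two sides of (2).

*The support function.* We have $\phi(\theta)=F(\mathbf h_\theta)$, where $F(\mathbf u)$ is the maximum of $R$ and the affine functions $\mathbf u^T\mathbf v+r$, $(\mathbf v,r)\in T_{k-1}$. The function $F$ is convex and 1-Lipschitz, and $F(\mathbf h)=\max(X_{k-1},R)$. If $X_{k-1}>R$, one of these affine functions touches $F$ from below at $\mathbf h$. In that case $\nabla F(\mathbf h)$, when it exists, is a unit vector. By (3), for every $\theta$,

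$$\mathbb E\,\phi(\theta)^2=\mathbb E\max(X_{k-1},R)^2,\qquad\mathbb E\,\phi'(\theta)^2=\mathbb E\|\nabla F(\mathbf h)\|^2\ge\mathbb P(X_{k-1}>R).$$

*The radial function.* If $(\mathbf v,r)\in T_k$, then $\big(\mathbf v,\sqrt{r^2+(\mathbf g^T\mathbf v)^2}\big)\in T_{k-1}$. By Pythagoras, the disc attached to the latter pair contains the point $(\mathbf h^T\mathbf v+r,\,0)$. Thus $\rho(0)\ge\max(X_k,R)$. Replacing $(\mathbf h,\mathbf g)$ by $(\mathbf h_\theta,\mathbf g_\theta)$ rotates $Q$ by $-\theta$, so $\rho(\theta)$ has the same law as $\rho(0)$. Hence, for every $\theta$,

$$\mathbb E\,\rho(\theta)^2\ge\mathbb E\max(X_k,R)^2 .$$

Taking expectations in (2) and using Fubini's theorem, we obtain

$$\mathbb E\max(X_k,R)^2\le\mathbb E\max(X_{k-1},R)^2-\mathbb P(X_{k-1}>R).\tag{10}$$

Finally, observe that

$$\psi_c(x)=(x^2-c)\mathbf 1\{x>R\}=\max(x,R)^2-R^2+(R^2-c)\mathbf 1\{x>R\}.$$

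Since $R^2-c\ge0$ and $X_k\le X_{k-1}$, inequality (10) gives

$$\mathbb E\,\psi_c(X_k)\le\mathbb E\big[(X_{k-1}^2-c-1)\mathbf 1\{X_{k-1}>R\}\big]\le\mathbb E\,\psi_{c+1}(X_{k-1}).$$

Averaging over $\mathbf g_1,\dots,\mathbf g_{k-1}$ proves (8). This completes the proofs of Lemma 4.1 and Theorem 3.1. ∎

## V. Future Directions

The authors of [1] suspect that the factor 2 in (4) can be removed. Our proof, like theirs, bounds every point whose cost is at most that of $\mathbf x_0$. For $\lambda=0$, the point $\mathbf x_0+2(\hat{\mathbf x}-\mathbf x_0)$ is one of these, so removing the factor should require the first-order optimality conditions. It would be interesting to bring those conditions into the row-by-row argument, and to extend Lemma 4.2 to other loss functions.
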